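\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RG}{\mathbb{R}_{\mathcal{G}}}
\newcommand{\RGe}{\mathbb{R}_{\mathcal{G},\exp}}

\begin{document}

\title[Gaps between consecutive depths]{Arbitrarily large gaps between consecutive depths for approximation using feedforward neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, for networks with $d\geq 2$ inputs and an activation function such as the logistic sigmoid, $\tanh$, softplus, SiLU or GELU, no increase in width makes up for the loss of one hidden layer, whatever the depth. For every $r\geq 1$ there are target functions whose errors of best approximation decay as slowly as prescribed with $r$ hidden layers, and as fast as prescribed with $r+1$ hidden layers. This holds in the uniform norm and in $L^q$, with no restriction on the weights. The reason is that, for every $n$, some network with $r+1$ hidden layers of width at most three lies at a fixed relative distance from all networks with $r$ hidden layers of width $n$. We also prove a separation of consecutive depths for classification.
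\end{abstract}

\maketitle

\section{Introduction}

A feedforward neural network with $d$ inputs, $r$ hidden layers of width $n$ and activation function $\sigma\in C(\R)$ computes an element of
\[
  \tau_{r,n}^{\sigma,d}
  =\big\{T_r\circ\sigma\circ T_{r-1}\circ\cdots\circ\sigma\circ T_0\big\}.
\]
Here $\sigma$ acts componentwise, and $T_0:\R^d\to\R^n$, $T_1,\dots,T_{r-1}:\R^n\to\R^n$ and $T_r:\R^n\to\R$ range over all affine maps. For a compact set $K\subset\R^d$ and $X=C(K)$ or $X=L^q(K)$, $1\leq q<\infty$, we write
\[
  E(f,\tau_{r,n}^{\sigma,d})_X=\inf_{G\in\tau_{r,n}^{\sigma,d}}\|f-G\|_X .
\]

If $\sigma$ is not a polynomial, these errors tend to zero as $n\to\infty$ already for $r=1$; see \cite{LLPS}. Almira, Lopez-de-Teruel, Romero-L\'opez and Voigtlaender \cite{ALRV}, building on \cite{AO}, showed that the convergence can be arbitrarily slow. Their results cover one hidden layer with any continuous activation when $d\geq2$, and any number of layers with rational or spline activations. Bounds on sign changes, as in \cite{KM,Y}, lead to the same conclusion for deep sigmoidal networks. These arguments do not tell us whether a function that is hard for $r$ layers can become easy when a layer is added.

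The comparison of different depths is one of the central problems of the subject, and it is best understood for one against two hidden layers. Chui, Li and Mhaskar \cite{CLM} showed that a second layer makes localized approximation possible. Eldan and Shamir \cite{ES} and Daniely \cite{D} showed that it can reduce the width from exponential to polynomial in $d$. For larger depths, Telgarsky \cite{T} separated depth of order $k$ from depth of order $k^3$ by counting oscillations, and the same method distinguishes approximation spaces of different depths \cite{GKNV}. This method is designed for piecewise polynomial activations. For sigmoidal activations, there are comparisons of Betti numbers between shallow and deep networks \cite{BS} and bounds for Boolean inputs \cite{LRWW}. Moreover, Fefferman \cite{F} proved that a generic $\tanh$ network, including its depth, can be recovered from the function it computes. Such exact statements do not bound approximation errors, since the sets $\tau_{r,n}^{\sigma,d}$ are not closed \cite{PRV}. To our knowledge, no separation of $r$ from $r+1$ hidden layers, for general $r$, was known for approximation by sigmoidal networks with unrestricted weights.

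In this paper we show that such a separation holds at every depth, and that the gap is larger than any given function. The results apply to a class of activation functions \emph{with an exponential tail}, which contains
\begin{equation}\label{eq:list}
\begin{gathered}
  \frac1{1+e^{-t}},\qquad \tanh t,\qquad e^{-t^2},\qquad \log(1+e^t),\qquad
  \mathrm{SiLU}(t)=\frac{t}{1+e^{-t}},\\
  \mathrm{ELU}(t)=\begin{cases}e^t-1&t<0\\ t&t\geq0,\end{cases}
  \qquad
  \mathrm{GELU}(t)=\frac{t}{\sqrt{2\pi}}\int_{-\infty}^te^{-u^2/2}\,du .
\end{gathered}
\end{equation}
Let $\sigma$ be one of these, let $d\geq 2$ and $r\geq1$, and let $K$ have nonempty interior. Our main result, Theorem~\ref{thm:main}, states that for every sequence $\varepsilon_n\to0$ and every sequence $\delta_n>0$ there is a single $f\in X$ with
\[
  E(f,\tau_{r,n}^{\sigma,d})_X\geq\varepsilon_n
  \qquad\text{and}\qquad
  E(f,\tau_{r+1,n}^{\sigma,d})_X\leq\delta_n
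  \qquad\text{for all } n\geq3 .
\]
It rests on Theorem~\ref{thm:narrow}, which provides a constant $c>0$ and, for every $n$, a nonzero network $g\in\tau_{r+1,3}^{\sigma,d}$ such that
\[
  E(g,\tau_{r,n}^{\sigma,d})_X\geq c\,\|g\|_X .
\]
In $L^q([0,1]^d)$ any $c<1$ will do, so the shallower networks are hardly better than the zero function. Both theorems are proved in Section~\ref{sec:approx}. In Section~\ref{sec:class} we develop the method and apply it to classification. We find planar data that are classified without error by a network with $r$ hidden layers of width two, while all networks with $r-1$ hidden layers of width $n$ err with probability close to $1/2$.

The hard functions live in a thin band around the curve $y=1/\exp_r(x)$, where $\exp_r$ is the $r$-fold iterate of $\exp$. It takes $r$ layers to compute this curve, and one more to cut out the band. That a \emph{fixed} formula with fewer nested exponentials cannot follow such a curve to infinity is an idea going back to Hardy \cite{H}. In our problem the curve has finite length, and the competing weights are chosen afterwards, so they can be huge and produce cancellations of any order. We treat them as elements of a non-archimedean field. We then construct a field embedding that moves a point off the curve and commutes with everything computed by the first $r-1$ layers. The technique of extending embeddings by adjoining exponentials is due to van den Dries, Macintyre and Marker \cite{DMM}, who also used non-archimedean models to settle a question of Hardy \cite{DMM2}. The embeddings built here fail, in a controlled way, to commute with one particular exponential, and this is what allows us to separate consecutive depths.

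Some hypothesis on $\sigma$ is necessary, since for certain activations a fixed network with two hidden layers is already dense \cite{MP}. The main result also fails for ReLU networks of large depth, and for $d=1$; see Remark~\ref{rem:limits}. Finally, the weights of $g$ must grow with $n$, and our proof gives no explicit bound for them. Thus we make no claim about separations with weights of moderate size in high dimension, which are tied to open problems in circuit complexity \cite{VS}.

\section{A negative result for classification with one hidden layer less}
\label{sec:class}

We use some basic model theory, for which we refer to \cite{vdD,PS}. A set or function is \emph{definable} in an expansion of the ordered field $\R$ if it is given by a first-order formula with real parameters. The expansion is \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals. In a definable family of such sets, the number of boundary points is then uniformly bounded. We work with the structure $\RG$ generated by the sums of multisummable real power series.

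\begin{theorem}[van den Dries and Speissegger \cite{DS}]\label{thm:DS}
The structure $\RG$ and its expansion $\RGe$ by the exponential function are o-minimal. Restrictions of real analytic functions to compact boxes are definable in $\RG$. Every function on $(t_0,\infty)$ definable in $\RG$ either vanishes for large $t$ or is asymptotic to $ct^b$ as $t\to\infty$, with $c\neq0$ and $b\in\Q$.
\end{theorem}

We call a function \emph{tame} if it is definable in $\RG$, and we extend it by zero outside its domain. Semialgebraic functions are tame. The exponential is tame on each bounded interval, but not on $\R$.

We say that $\sigma\in C(\R)$ is \emph{admissible} if it is tame on each bounded interval and if, on each of two half-lines $t\geq t_0$ and $t\leq -t_0$, it has the form
\begin{equation}\label{eq:tail}
  \sigma(t)=A(t)+B(t)\,H\big(e^{-P(t)}\big).
\end{equation}
Here $A$ and $B$ are tame, $P$ is a polynomial tending to $+\infty$ along the half-line, and $H$ is real analytic near $0$ with $H(0)=0$. These data may differ on the two half-lines. An admissible $\sigma$ has an \emph{exponential tail} if, on at least one of the half-lines, $A$ is constant and $\sigma$ is not eventually constant.

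\begin{remark}\label{rem:examples}
Continuous rational functions, continuous splines with finitely many pieces and $\arctan$ are admissible, with $B=0$. All functions in \eqref{eq:list} have an exponential tail. For example, with $t_+=\max\{t,0\}$ and $z=e^{-|t|}$,
\[
  \log(1+e^t)=t_++\log(1+z),\qquad \mathrm{SiLU}(t)=t_+-|t|\frac{z}{1+z}.
\]
The only case that needs comment is
\[
  \mathrm{GELU}(t)=t_+-\frac{\beta(t^{-2})}{\sqrt{2\pi}}\,e^{-t^2/2},
  \qquad \beta(w)=\int_0^\infty\frac{e^{-u}\,du}{\sqrt{1+2uw}} .
\]
The function $\beta$ is the Borel sum, in the positive direction, of a series with Borel transform $(1+2\zeta)^{-1/2}$. Its restriction to a short interval $[0,w_0]$ is therefore definable in $\RG$. For the other activations, $\RG$ can be replaced throughout by the structure $\R_{\mathrm{an}}$ of \cite{DMM}.
\end{remark}

Put $\exp_0(x)=x$ and $\exp_{j+1}(x)=e^{\exp_j(x)}$. For $r\geq1$ let
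\[
  \varphi_r(x)=1/\exp_r(x).
\]
This function is decreasing, and $0<\varphi_r\leq1$ on $[0,\infty)$. We first record what the deeper networks can do. All limits in the next lemma are uniform on compact sets.

\begin{lemma}\label{lem:upper}
Let $\sigma$ have an exponential tail and let $r\geq1$.
\begin{itemize}
\item[$(a)$] Each element of $\tau_{r,n}^{\sigma,d}$ is a limit of elements of $\tau_{r+1,n}^{\sigma,d}$. Each continuous function on $\R^d$ is a limit of elements of $\bigcup_n\tau_{r,n}^{\sigma,d}$.
\item[$(b)$] The function $y-\varphi_r(x)$ is a limit of elements of $\tau_{r,2}^{\sigma,2}$.
\item[$(c)$] There are an integer $m=m(\sigma)\geq2$ and $\psi\in C(\R)$, with $\max|\psi|=1$ and $\psi(u)=O(u^{-2})$ as $|u|\to\infty$, such that $\psi\big((y-\varphi_r(x))/\mu\big)$ is a limit of elements of $\tau_{r+1,m}^{\sigma,2}$ for every $\mu>0$. For the functions in \eqref{eq:list} one can take $m\leq3$.
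\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:tail} there is a point $b$ where $\sigma'(b)$ exists and is nonzero. As $h\to0$, the functions $(\sigma(b+ht)-\sigma(b))/(h\sigma'(b))$ tend to $t$. Thus one unit approximates the identity. Since $\sigma$ is not a polynomial, this and \cite[Theorem~1]{LLPS} give $(a)$.

After a reflection we may assume that the exponential tail is at $+\infty$. By Theorem~\ref{thm:DS}, $\sigma(t)-A\sim ct^be^{-lP(t)}$ with $c\neq0$, where $l\geq1$ is the order of $H$ at $0$. With $h_T=1/(lP'(T))$ it follows that
\[
  \frac{\sigma(T-h_Tt)-A}{\sigma(T)-A}\longrightarrow e^t\qquad\text{as } T\to\infty .
\]
Thus one unit also approximates the exponential. Using one unit of each kind in each layer, and $\varphi_r=e^{-\exp_{r-1}}$, we obtain $(b)$.

A tame function that is $O(|t|^b)$ at infinity is eventually differentiable, and its derivative is tame and $O(|t|^{b-1})$, again by Theorem~\ref{thm:DS}. Hence, for large $k$, the $k$-th differences $\Delta_h^k\sigma$ are $O(t^{-2})$ at both ends. For the functions in \eqref{eq:list}, $k=2$ suffices. Since $\sigma$ is continuous and not a polynomial, $\Delta_h^k\sigma\not\equiv0$ for some $h$. Let $\psi$ be a suitable multiple of this function. It is computed by one layer of $m=k+1$ units, so $(c)$ follows from $(b)$.
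\end{proof}

The lower bounds will depend mainly on how deeply exponentials are nested. A \emph{formula of exponential depth $0$} is a tame function $G(x,y;w)$ of two variables and of parameters $w\in\R^p$. A \emph{formula of exponential depth $j+1$} is a function
\[
  G=\Phi\big(x,y,w,e^{G_1},\dots,e^{G_l}\big),\qquad l\geq0,
\]
where $\Phi$ is tame and $G_1,\dots,G_l$ are formulas of exponential depth $j$. These classes increase with $j$, and each of them is stable under tame operations. An admissible activation can be written as $\Phi(t,e^{Q(t)})$ with $\Phi$ and $Q$ tame. Therefore a network with $j$ hidden layers and admissible activations is a formula of exponential depth $j$, with its weights as parameters.

Next we fix the fields in which limits of weights will be taken. Let $\Bbbk$ be the ultrapower of $\RGe$ with respect to a free ultrafilter on $\N$. By the compactness theorem, $\Bbbk$ has an elementary extension $\RR$ containing an element $s$ such that
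\begin{equation}\label{eq:s}
  N<s<c\qquad\text{for all } N\in\N \text{ and all } c\in\Bbbk \text{ with } c>\N .
\end{equation}
Functions definable in $\RGe$ extend to $\Bbbk$ and $\RR$, and a first-order statement with parameters in $\Bbbk$ holds in $\Bbbk$ if and only if it holds in $\RR$. Let $\OO$ be the ring of \emph{finite} elements of $\RR$, that is, those bounded in absolute value by a real number. For nonzero $u,v\in\RR$ we write $u\asymp v$ if $\log|u|-\log|v|\in\OO$.

A subfield $F\subset\RR$ is called \emph{closed} if it contains $\Bbbk$ and is stable under all tame functions. It need not be stable under $\exp$. We write $F\langle S\rangle$ for the smallest closed subfield containing $F$ and $S$. An \emph{embedding} is a map $\iota:F\to\RR$ that fixes $\Bbbk$ pointwise and commutes with all tame functions. In particular, it preserves the field operations and the order.

Closed subfields are elementary substructures for the language of $\RG$. Part $(a)$ of the next theorem is the standard fact that, in an o-minimal theory, the type of an element is determined by its cut \cite{PS}. Part $(b)$ is a case of Wilkie's valuation inequality, proved for all polynomially bounded o-minimal theories in \cite[Section~5]{vdD2}. For $\R_{\mathrm{an}}$ see also \cite[Section~3]{DMM}.

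\begin{theorem}[\cite{PS,vdD2}]\label{thm:val}
Let $F$ be a closed subfield of $\RR$ and let $z\in\RR\setminus F$ be positive.
\begin{itemize}
\item[$(a)$] Let $\iota:F\to\RR$ be an embedding and $z'\in\RR$. If $z'-\iota(f)$ has the sign of $z-f$ for all $f\in F$, then $\iota$ extends to an embedding of $F\langle z\rangle$ that sends $z$ to $z'$.
\item[$(b)$] If no $f\in F$ satisfies $f\asymp z$, then every nonzero element of $F\langle z\rangle$ is $\asymp fz^b$ for some $f\in F$ and $b\in\Q$.
\end{itemize}
\end{theorem}

From now on all linear algebra is over $\Q$. We call a subspace $W\subset\RR$ \emph{free} if $W\cap(\Bbbk+\OO)=\{0\}$, and we put $e^W=\{e^w: w\in W\}$.

\begin{lemma}\label{lem:free}
Let $W$ be a free subspace.
\begin{itemize}
\item[$(a)$] Every positive $f\in\Bbbk\langle e^W\rangle$ satisfies $\log f\in\Bbbk+W+\OO$.
\item[$(b)$] Let $\alpha:W\to\RR$ be linear, and suppose that $w>c$ implies $\alpha(w)>c$ whenever $w\in W\setminus\{0\}$ and $c\in\Bbbk$. Then there is a unique embedding $\iota$ of $\Bbbk\langle e^W\rangle$ with $\iota(e^w)=e^{\alpha(w)}$ for all $w\in W$.
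\end{itemize}
\end{lemma}

\begin{proof}
Uniqueness is clear, so by taking directed unions we may assume that $\dim W<\infty$. We use induction on the dimension. The case $W=\{0\}$ holds because $\Bbbk$ is stable under $\log$.

Write $W=W'\oplus\Q w$ and $F=\Bbbk\langle e^{W'}\rangle$, so that $\Bbbk\langle e^W\rangle=F\langle e^w\rangle$. For each positive $f\in F$, the induction hypothesis gives $c\in\Bbbk$, $w'\in W'$ and $N\in\N$ with
\begin{equation}\label{eq:sandwich}
  e^{c-N}e^{w'}\leq f\leq e^{c+N}e^{w'} .
\end{equation}
Since $W$ is free, $w-w'-c$ is infinite. Hence $f\not\asymp e^w$, and $(a)$ follows from Theorem~\ref{thm:val}$(b)$.

For $(b)$, let $\iota$ be the embedding of $F$ given by induction. If $f<e^w$, then $w-w'>c+N$, and so $\alpha(w)-\alpha(w')>c+N$. Applying $\iota$ to \eqref{eq:sandwich} gives $\iota(f)<e^{\alpha(w)}$. In the same way, $f>e^w$ implies $\iota(f)>e^{\alpha(w)}$. Theorem~\ref{thm:val}$(a)$ now extends $\iota$ as required.
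\end{proof}

A free subspace of a closed field $F$ is contained in a maximal free subspace $W$ of $F$. By maximality, every $u\in F$ can be written as
\begin{equation}\label{eq:split}
  u=c+w+o,\qquad c\in\Bbbk,\quad w\in W,\quad o\in F\cap\OO .
\end{equation}
Here $e^c\in\Bbbk$. Since $\exp$ is tame on bounded intervals, we also have $e^o\in F$, and $\iota(e^o)=e^{\iota(o)}$ for every embedding $\iota$ of $F$.

The following proposition is the core of the paper.

\begin{prop}\label{prop:twist}
Let $r\geq1$ and $0\leq a\in\Bbbk$, and put $x=a+s$ and $y=\varphi_r(x)$. There are a closed field $L$ containing $x$ and $y$ and stable under $\exp$, and a linear map $\chi:L\to\Q$, with the following property. For every $\gamma\in\OO$ there is an embedding $\iota:L\to\RR$ such that
\begin{itemize}
\item[$(a)$] $\iota(x)=x$ and $\iota(y)=e^\gamma y$;
\item[$(b)$] $e^{\iota(u)}=e^{\gamma\chi(u)}\,\iota(e^u)$ for all $u\in L$;
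\item[$(c)$] $G(x,e^\gamma y;w)=\iota\big(G(x,y;w)\big)$ for every formula $G$ of exponential depth $r-1$ and all parameters $w$ in $\Bbbk$.
\end{itemize}
\end{prop}

\begin{proof}
Put $z_0=s$, $z_{i-1}=\log z_i$ for $i\leq0$, and $z_i=\exp_i(x)$ for $i\geq1$. These elements are positive and infinite, $y=1/z_r$, and
\begin{equation}\label{eq:z}
  \log z_i-z_{i-1}\in\Bbbk\qquad\text{for all } i\in\mathbb Z .
\end{equation}

\smallskip\noindent
\textbf{Step 1 (linear independence).}
For a closed field $F$, the set $\Lambda(F)=\{\log f: 0<f\in F\}+\OO$ is a subspace containing $\Bbbk$. We claim that, for every $J\subset\mathbb Z$,
\begin{equation}\label{eq:shift}
\begin{split}
  &(z_{i-1})_{i\in J}\text{ independent modulo }\Lambda(F)\\
  &\qquad\Longrightarrow\quad (z_i)_{i\in J}\text{ independent modulo }F+\OO .
\end{split}
\end{equation}
Indeed, the hypothesis and \eqref{eq:z} give $z_i\not\asymp z_j$ for distinct $i,j\in J$. A nontrivial linear combination of these elements is therefore $\asymp z_i$ for some $i\in J$. If it were equal to $f+o$ with $f\in F$ and $o\in\OO$, then $f\asymp z_i$, because $z_i$ is infinite. This would give $z_{i-1}\in\Lambda(F)$, a contradiction.

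A nontrivial combination of $(z_i)_{i\leq0}$ is $\asymp z_i$ for some $i\leq0$. It is thus infinite and at most a real multiple of $s$ in absolute value. By \eqref{eq:s} it does not belong to $\Bbbk+\OO=\Lambda(\Bbbk)$. Applying \eqref{eq:shift} repeatedly with $F=\Bbbk$, we see that
\begin{equation}\label{eq:base}
  (z_i)_{i\leq r-1}\ \text{ is independent modulo }\Bbbk+\OO .
\end{equation}

\smallskip\noindent
\textbf{Step 2 (choice of $\chi$).}
For $-1\leq j\leq r-2$ let
\[
  J_j=\{i: i\leq-1\}\cup\{j+1,\dots,r-1\}.
\]
We construct increasing closed fields $F_j$, with increasing maximal free subspaces $U_j\subset F_j$, such that
\begin{equation}\label{eq:ind}
  (z_i)_{i\in J_j}\ \text{ is independent modulo }F_j+\OO .
\end{equation}
We start with $F_{-1}=\Bbbk$ and $U_{-1}=\{0\}$, for which \eqref{eq:ind} is \eqref{eq:base}.

Let $0\leq j\leq r-2$. Since $-1,r-1\in J_{j-1}$, the subspace
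\[
  V_j=U_{j-1}+\Q z_{-1}+\Q z_{r-1}
\]
is free. Put $F_j=\Bbbk\langle e^{V_j}\rangle$. This field contains $F_{j-1}$, because the spaces $V_j$ increase. It contains $x$ and $y$ by \eqref{eq:z}, and it contains $\exp(F_{j-1})$ by \eqref{eq:split}. Lemma~\ref{lem:free}$(a)$ gives
\[
  \Lambda(F_j)\subset F_{j-1}+\OO+\Q z_{-1}+\Q z_{r-1}.
\]
Now $\{i-1: i\in J_j\}=J_{j-1}\setminus\{-1,r-1\}$. By \eqref{eq:ind} for $j-1$, the family $(z_{i-1})_{i\in J_j}$ is therefore independent modulo $\Lambda(F_j)$, and \eqref{eq:shift} yields \eqref{eq:ind} for $j$. We complete the step by extending $U_{j-1}$ to a maximal free subspace $U_j$ of $F_j$.

By \eqref{eq:ind} for $j=r-2$, there is a linear map $\chi:\RR\to\Q$ such that
\[
  \chi(z_{r-1})=1,\qquad \chi(z_i)=0\ \text{ for } i\leq-1,\qquad \chi=0\ \text{ on }F_{r-2}+\OO .
\]
For $0\leq j\leq r-2$, every formula of exponential depth $j$ with parameters in $\Bbbk$ takes a value in $F_j$ at $(x,y)$. Hence $\chi$ vanishes on these values. In particular, $\chi(z_i)=0$ for all $i\leq r-2$.

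\smallskip\noindent
\textbf{Step 3 (construction of $L$ and $\iota$).}
Let $W_0$ be the span of $(z_i)_{i\leq r-1}$, which is free by \eqref{eq:base}, and let $L_0=\Bbbk\langle e^{W_0}\rangle$. By \eqref{eq:z}, $L_0$ contains $z_i$ for all $i\leq r$. Hence it contains $W_0$, $x$ and $y$. Recursively, let $W_{j+1}\supset W_j$ be a maximal free subspace of $L_j$, and let $L_{j+1}=\Bbbk\langle e^{W_{j+1}}\rangle$. By \eqref{eq:split}, the closed field $L=\bigcup_jL_j$ is stable under $\exp$.

Let $\gamma\in\OO$. We define embeddings $\iota_j$ of $L_j$ by applying Lemma~\ref{lem:free}$(b)$ to the maps
\[
  \alpha_j(w)=\iota_{j-1}(w)-\gamma\chi(w),\qquad w\in W_j ,
\]
where $\iota_{-1}$ is the identity of $\RR$. To check the hypothesis of that lemma, let $0\neq w\in W_j$ and $c\in\Bbbk$ with $w>c$. Since $W_j$ is free, $w>c+N$ for all $N\in\N$. Hence $\iota_{j-1}(w)>c+N$ for all $N$. As $\gamma\chi(w)$ is finite, $\alpha_j(w)>c$.

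By \eqref{eq:z} we have $\iota_0(z_i)=e^{-\gamma\chi(z_{i-1})}z_i$ for $i\leq r$. Thus $\iota_0$ satisfies $(a)$ and fixes $W_0$ pointwise. It follows that $\alpha_1$ extends $\alpha_0$, and by uniqueness $\iota_1$ extends $\iota_0$. By induction, $\alpha_{j+1}$ extends $\alpha_j$ and $\iota_{j+1}$ extends $\iota_j$ for all $j$. Let $\iota$ be the resulting embedding of $L$.

For $u\in L_j$, write $u=c+w+o$ as in \eqref{eq:split}, with $w\in W_{j+1}$. Then $\chi(u)=\chi(w)$ and
\[
  \iota(e^u)=e^c\,e^{\iota(w)-\gamma\chi(w)}\,e^{\iota(o)}=e^{\iota(u)-\gamma\chi(u)},
\]
which is $(b)$. In a formula of exponential depth $r-1$, the exponential is applied only to formulas of exponential depth at most $r-2$. By Step~2 and $(b)$, $\iota$ commutes with all these exponentials. It also commutes with tame functions, so $(c)$ follows from $(a)$.
\end{proof}

We can now separate consecutive depths for classification.

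\begin{theorem}\label{thm:class}
Let $r\geq1$, let $\sigma$ have an exponential tail, and let $G(x,y;w)$ be a formula of exponential depth $r-1$. For every $\eta>0$ there is a compactly supported probability distribution on $\R^2\times\{-1,1\}$ such that:
\begin{itemize}
\item[$(a)$] the sign of some element of $\tau_{r,2}^{\sigma,2}$ equals the label almost surely;
\item[$(b)$] for every $w\in\R^p$, the sign of $G(\cdot,\cdot;w)$ differs from the label with probability at least $\frac12-\eta$.
\end{itemize}
In particular, $G$ may be the general network with $r-1$ hidden layers of any given width and any admissible activation.
\end{theorem}

\begin{proof}
Let $D_w$ be the set of $x\geq0$ for which $G(x,2\varphi_r(x);w)$ and $G(x,\varphi_r(x)/2;w)$ have different signs. Suppose that for every $M\in\N$ some $D_w$ contains an interval $[a,a+M]$. Passing to the ultrapower, we obtain such $w$, $a$ and $M$ in $\Bbbk$, with $M$ infinite. The inclusion $[a,a+M]\subset D_w$ remains true in $\RR$, so $a+s\in D_w$ by \eqref{eq:s}. But Proposition~\ref{prop:twist}$(c)$, with $\gamma=\pm\log2$, shows that at $x=a+s$ both signs equal that of $G(x,\varphi_r(x);w)$. This is a contradiction.

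The components of the sets $D_w$ thus have bounded length, and by o-minimality their number is bounded. So $D_w$ has measure at most some $C$ independent of $w$.

Choose $R>C/\eta$. Let $x$ be uniformly distributed on $[0,R]$, let the label $\ell$ be an independent uniform sign, and let $y=2^\ell\varphi_r(x)$. For $x\notin D_w$ the sign of $G$ is wrong for at least one of the two labels, which gives $(b)$. On the support of the distribution we have $\ell\cdot(y-\varphi_r(x))\geq\varphi_r(R)/2$, so $(a)$ follows from Lemma~\ref{lem:upper}$(b)$.
\end{proof}

\begin{remark}
Only the nesting of exponentials counts in Theorem~\ref{thm:class}. The competing architecture may contain any number of additional ReLU layers, products, normalizations and skip connections. A softmax operation adds one to the exponential depth.
\end{remark}

\section{Negative results for approximation with one hidden layer less}
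\label{sec:approx}

By Lemma~\ref{lem:upper}$(b)$, networks with $r$ hidden layers can locate the curve $y=\varphi_r(x)$. We will show that they nevertheless cannot concentrate near it. Across the curve they behave like polynomials, because their output is a \emph{linear} function of the last hidden layer. This uses the following finiteness property of power series, whose proof is a standard argument; compare \cite[Section~4]{DD}. An element of $\RR$ is \emph{infinitesimal} if its absolute value is less than every positive real number, and $o(1)$ denotes such an element.

\begin{lemma}\label{lem:series}
Let $S(\xi,w)$ be a convergent real power series in $1+p$ variables, and let $\lambda,w_1,\dots,w_p\in\RR$ be infinitesimal. There are $\kappa\in\RR$ and a nonzero real polynomial $h$ such that
\[
  S(\lambda t,w)=\kappa\,\big(h(t)+o(1)\big)\qquad\text{for all } t\in\OO .
\]
\end{lemma}

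\begin{proof}
Write $S=\sum_ja_j(w)\xi^j$. The ring $\R\{w\}$ of convergent series is Noetherian, so the ideal generated by all $a_j$ is generated by $a_0,\dots,a_N$ for some $N$. Let $I$ be the ideal generated by $a_0,\dots,a_N$ in the Noetherian local ring $\R\{\xi,w\}$. The series $\sum_{j>N}a_j\xi^{j-N-1}$ lies in $I+(\xi^l)$ for every $l$. By Krull's intersection theorem it lies in $I$. Hence
\[
  S(\xi,w)=\sum_{j=0}^Na_j(w)\big(\xi^j+\xi^{N+1}S_j(\xi,w)\big)
\]
with convergent series $S_j$. This identity holds on a real neighbourhood of the origin, and therefore at infinitesimal points. It gives
\[
  S(\lambda t,w)=\sum_{j=0}^Na_j(w)\lambda^j\big(t^j+o(1)\big).
\]
Let $\kappa=\max_{j\leq N}|a_j(w)\lambda^j|$. If $\kappa=0$, take $h=1$. Otherwise let the $j$-th coefficient of $h$ be the real number infinitely close to $a_j(w)\lambda^j/\kappa$.
\end{proof}

The next lemma says that a network which is small along enough translates of the curve is small along most of every translate in between. We write $|D|$ for the Lebesgue measure of a set $D$.

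\begin{lemma}\label{lem:band}
Let $\varrho$ be admissible and let $r,n\geq1$. There are integers $M\geq2$ and $C$ with the following property. Let $G\in\tau_{r,n}^{\varrho,2}$, $\eta>0$ and $R\in M\N$, and put
\[
  \theta=\varphi_r(R)/M,\qquad G_t(x)=G\big(x,\varphi_r(x)+\theta t\big).
\]
Divide $[-1,1]$ into $2M$ closed intervals of length $1/M$, and suppose that each of them contains a point $t$ with
\begin{equation}\label{eq:hyp}
  \big|\{x\in[0,R]:|G_t(x)|>\eta\}\big|\leq1 .
\end{equation}
Then
\begin{equation}\label{eq:concl}
  \big|\{x\in[0,R]:|G_t(x)|>2\eta\}\big|\leq C\qquad\text{for all } t\in[-1,1].
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1.} We show that some $M\geq2$ has the following property.
\begin{itemize}
\item[$(*)$] Let $G\in\tau_{r,n}^{\varrho,2}$, let $I=[a,a+M]$ with $a\geq0$, and let $0<\theta\leq\varphi_r(a+M)/M$. If each of the $2M$ intervals contains a point $t$ with $\max_I|G_t|\leq1$, then $\min_I|G_t|\leq2$ for all $t\in[-1,1]$.
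\end{itemize}
Otherwise, choose a counterexample for every $M$ and pass to the ultrapower. We obtain a network $G$ with weights in $\Bbbk$ and elements $a,M,\theta,t^*\in\Bbbk$, with $M$ infinite and $|t^*|\leq1$, such that $|G_{t^*}|>2$ on $I$. Moreover, every real number in $[-1,1]$ is infinitely close to some $t\in\Bbbk$ for which $|G_t|\leq1$ on $I$. Let $T$ be the set of these $t$. Each of these inequalities remains true in $\RR$, so they hold at the point $x=a+s\in I$.

Take $y$, $L$ and $\chi$ from Proposition~\ref{prop:twist}, and put $\lambda=\theta/y$. Since $0<\lambda\leq1/M$, the element $\lambda$ is infinitesimal. Write
\[
  G=b_0+\sum_{i=1}^nb_i\,\varrho(G^{(i)}),\qquad b_i\in\Bbbk,
\]
where the $G^{(i)}$ are formulas of exponential depth $r-1$ with parameters in $\Bbbk$. Put $u_i=G^{(i)}(x,y)\in L$.

Fix $t\in\Bbbk$ with $|t|\le 1$, and let $\iota=\iota_t$ be the embedding that belongs to $\gamma=\log(1+\lambda t)$. Then $\iota(y)=y+\theta t$, and hence
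\begin{equation}\label{eq:gamma}
  e^{-\gamma}=\frac{y}{y+\theta t}=\iota\Big(\frac{y-\theta t}{y}\Big)=\iota(1-\lambda t).
\end{equation}
By Proposition~\ref{prop:twist}$(c)$ we have $G_t(x)=b_0+\sum_ib_i\varrho(\iota(u_i))$.

If $u_i$ is finite, then $\varrho(\iota(u_i))=\iota(\varrho(u_i))$, since $\varrho$ is tame on bounded intervals. If $u_i$ is infinite, then $\iota(u_i)$ is infinite with the same sign. Let $A_i,B_i,H_i,P_i$ be the data in \eqref{eq:tail} for $\varrho$ on the corresponding half-line. Put
\[
  \zeta_i=e^{-P_i(u_i)}\in L,\qquad \nu_i=\chi(P_i(u_i))\in\Q ,
\]
and note that $\zeta_i$ is infinitesimal. Proposition~\ref{prop:twist}$(b)$ and \eqref{eq:gamma} give
\[
  e^{-P_i(\iota(u_i))}=e^{-\gamma\nu_i}\iota(\zeta_i)=\iota\big(\zeta_i(1-\lambda t)^{\nu_i}\big).
\]
Consequently,
\[
  \varrho(\iota(u_i))=\iota\Big(A_i(u_i)+B_i(u_i)H_i\big(\zeta_i(1-\lambda t)^{\nu_i}\big)\Big).
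\]
Summing over $i$, we find that
\[
  G_t(x)=\iota_t(\Psi(t)),\qquad
  \Psi(t)=c_0+\sum_{i:\,u_i\notin\OO}c_i\,H_i\big(\zeta_i(1-\lambda t)^{\nu_i}\big),
\]
where $c_i,\zeta_i\in L$ and $\nu_i\in\Q$ \emph{do not depend on $t$}. Embeddings preserve the order and fix $\R$. Therefore
\begin{equation}\label{eq:Psi}
  |\Psi(t)|\leq1\ \text{ for all } t\in T,\qquad |\Psi(t^*)|>2 .
\end{equation}

In particular, $c=\max_i|c_i|$ is positive, and each $c_i/c$ is a real number plus an infinitesimal $w_i$. Thus $\Psi(t)/c$ is a fixed convergent real power series in $\lambda t$, the $w_i$ and the $\zeta_i$. By Lemma~\ref{lem:series},
\[
  \Psi(t)=\kappa\,(h(t)+o(1))
\]
with a nonzero real polynomial $h$. Some $t\in T$ is infinitely close to a real point where $h$ does not vanish, so \eqref{eq:Psi} shows that $\kappa$ is finite. Now choose $t\in T$ infinitely close to $t^*$. Then $\Psi(t)-\Psi(t^*)$ is infinitesimal, which contradicts \eqref{eq:Psi}. This proves $(*)$.

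\smallskip\noindent
\textbf{Step 2.} Replacing $G$ by $G/\eta$, we may assume that $\eta=1$. By o-minimality of $\RGe$, there is $N=N(\varrho,r,n)$ such that every set $\{x\in\R:|G_t(x)|>b\}$ has at most $N$ boundary points, whatever $G,\theta,t$ and $b$ are.

Let $t_1,\dots,t_{2M}$ be the points given by \eqref{eq:hyp}, let $t\in[-1,1]$, and consider the sets
\[
  D_i=\{x:|G_{t_i}(x)|>1\},\qquad D=\{x:|G_t(x)|>2\}.
\]
Divide $[0,R]$ into closed intervals of length $M$, and discard those that contain a boundary point of one of these $2M+1$ sets. At most $2N(2M+1)$ intervals are discarded. Each of the sets either contains a given remaining interval $I$ or is disjoint from it. By \eqref{eq:hyp}, every $D_i$ is disjoint from $I$. By $(*)$, the set $D$ does not contain $I$, so it is disjoint from $I$ as well. This proves \eqref{eq:concl} with $C=2NM(2M+1)$.
\end{proof}

We come to the separation between narrow networks and wide networks with one layer less. The two may use different activation functions.

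\begin{theorem}\label{thm:narrow}
Let $d\geq2$, let $K\subset\R^d$ be compact with nonempty interior, and let $X=C(K)$ or $X=L^q(K)$ with $1\leq q<\infty$. There is $c=c(X)>0$ with the following property. Let $\sigma$ have an exponential tail, let $m=m(\sigma)$ be as in Lemma~\ref{lem:upper}, and let $\varrho$ be admissible. Then for all $r,n\geq1$ there is $g\in\tau_{r+1,m}^{\sigma,d}$ such that
\[
  \|g\|_X=1\qquad\text{and}\qquad E(g,\tau_{r,n}^{\varrho,d})_X\geq c .
\]
For $X=C(K)$ one can take $c=1/4$, and for $X=L^q([0,1]^d)$ one can take any $c<1$.
\end{theorem}

\begin{proof}
Take $\psi$ from Lemma~\ref{lem:upper} and $M,C$ from Lemma~\ref{lem:band}. For $R\in M\N$ and $\mu>0$ put
\[
  Q=[0,R]\times[0,2],\qquad \theta=\frac{\varphi_r(R)}M,\qquad
  g_\mu(x,y)=\psi\Big(\frac{y-\varphi_r(x)}{\mu}\Big).
\]
For $x\in[0,R]$ and $|t|\leq1$, the point $(x,\varphi_r(x)+\theta t)$ lies in $Q$, and $g_\mu$ takes the value $\psi(\theta t/\mu)$ there. We first estimate the distance from $g_\mu$ to $\tau_{r,n}^{\varrho,2}$ on $Q$.

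\smallskip\noindent
\textbf{Case 1 (uniform norm).}
Fix $R>C$. Take $\mu$ so small that $|\psi(\theta t/\mu)|\leq0.01$ for $|t|\geq1/M$, and that $|\psi(\theta t^*/\mu)|=1$ for some $t^*\in[-1,1]$. Suppose that $G\in\tau_{r,n}^{\varrho,2}$ satisfies $\|g_\mu-G\|_{C(Q)}\leq0.3$. Then $|G_t|\leq0.31$ on $[0,R]$ whenever $1/M\leq|t|\leq1$. Each of the $2M$ intervals of Lemma~\ref{lem:band} contains such a point $t$. The lemma therefore gives $x\in[0,R]$ with $|G_{t^*}(x)|\leq0.62$. At the corresponding point of $Q$ the error is at least $0.38$, a contradiction. Hence
\begin{equation}\label{eq:sup}
  E(g_\mu,\tau_{r,n}^{\varrho,2})_{C(Q)}\geq0.3 .
\end{equation}

\smallskip\noindent
\textbf{Case 2 ($L^q$ norm).}
Let $0<\beta<1$ and put $\Gamma=\int_\R|\psi|^q$, so that $\|g_\mu\|_{L^q(Q)}^q\leq R\mu\Gamma$. We claim that, for suitable $R$ and $\mu$,
\begin{equation}\label{eq:Lq}
  E(g_\mu,\tau_{r,n}^{\varrho,2})_{L^q(Q)}^q\geq\beta R\mu\Gamma .
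\end{equation}
Choose $\eta>0$ with $(1-\eta)\int_\R(|\psi|-2\eta)_+^q>\beta\Gamma$, and then $R\geq C/\eta$. It suffices to consider networks $G$ with $\|g_\mu-G\|_{L^q(Q)}^q\leq R\mu\Gamma$. For these,
\[
  \theta\int_{-1}^1\int_0^R|G_t(x)|^q\,dx\,dt\leq\|G\|_{L^q(Q)}^q\leq2^qR\mu\Gamma .
\]
Each of the $2M$ intervals thus contains a point $t$ with
\[
  \int_0^R|G_t(x)|^q\,dx\leq 2^qMR\mu\Gamma/\theta .
\]
For small $\mu$, independently of $G$, the right-hand side is at most $\eta^q$, and Chebyshev's inequality gives \eqref{eq:hyp}. By \eqref{eq:concl},
\[
  \|g_\mu-G\|_{L^q(Q)}^q\geq(R-C)\,\mu\int_{-\theta/\mu}^{\theta/\mu}\big(|\psi(u)|-2\eta\big)_+^q\,du .
\]
For small $\mu$ this is at least $\beta R\mu\Gamma$, which proves \eqref{eq:Lq}.

\smallskip
It remains to pass from $Q$ to $K$. The classes of networks are invariant under affine changes of variables. We may thus assume that $K$ contains $[0,1]^d$ and is contained in a translate of $[0,\ell]^d$ for some $\ell\geq1$. Put $\widetilde g(\xi)=g_\mu(R\xi_1,2\xi_2)$ for $\xi\in\R^d$.

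Fixing $\xi_3,\dots,\xi_d$ turns an element of $\tau_{r,n}^{\varrho,d}$ into an element of $\tau_{r,n}^{\varrho,2}$. For $X=C(K)$, inequality \eqref{eq:sup} therefore gives $E(\widetilde g,\tau_{r,n}^{\varrho,d})_X\geq0.3$, while $\|\widetilde g\|_X=1$. For $X=L^q(K)$, inequality \eqref{eq:Lq} and Fubini's theorem give
\[
  E(\widetilde g,\tau_{r,n}^{\varrho,d})_X^q\geq\frac{\beta\mu\Gamma}{2},
  \qquad\text{while}\qquad
  0<\|\widetilde g\|_X^q\leq\ell^{\,d-1}\frac{\mu\Gamma}{2}.
\]
By Lemma~\ref{lem:upper}$(c)$, $\widetilde g$ is a uniform limit on $K$ of elements of $\tau_{r+1,m}^{\sigma,d}$. Normalizing a sufficiently close element proves the theorem, with $c=1/4$ in the first case and with any $c<(\beta\ell^{1-d})^{1/q}$ in the second.
\end{proof}

Our main result now follows by a gliding hump argument.

\begin{theorem}\label{thm:main}
Let $d\geq2$, let $K\subset\R^d$ be compact with nonempty interior, and let $X=C(K)$ or $X=L^q(K)$ with $1\leq q<\infty$. Let $\sigma$ have an exponential tail, let $m=m(\sigma)$, and let $r\geq1$. For every real sequence $\{\varepsilon_n\}_{n\in\N}$ tending to zero and every positive sequence $\{\delta_n\}_{n\in\N}$, there is $f\in X$ such that
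\begin{align*}
  E(f,\tau_{r,n}^{\sigma,d})_X&\geq\varepsilon_n\qquad\text{for all } n\geq1,\\
  E(f,\tau_{r+1,n}^{\sigma,d})_X&\leq\delta_n\qquad\text{for all } n\geq m .
\end{align*}
\end{theorem}

\begin{proof}
We omit the superscripts $\sigma,d$. The sets $\tau_{r,n}$ increase with $n$, are invariant under scalar multiplication, and satisfy $\tau_{r,n}+\tau_{r,p}\subset\tau_{r,n+p}$.

Let $c$ be the constant of Theorem~\ref{thm:narrow}. Choose positive numbers $a_j$ with $ca_1/2\geq\sup_n\varepsilon_n$, decreasing so fast that
\begin{equation}\label{eq:aj}
  \sum_{i>j}a_i\leq\min\Big\{\frac{ca_j}{4},\ \delta_1,\dots,\delta_{(j+1)m}\Big\}
  \qquad\text{for all } j\geq1 .
\end{equation}
Then choose integers $0=n_0<n_1<\cdots$ such that $\varepsilon_n\leq ca_j/2$ whenever $n>n_{j-1}$.

We select $g_j\in\tau_{r+1,m}$ of norm one recursively. Given $g_1,\dots,g_{j-1}$, Lemma~\ref{lem:upper}$(a)$ provides $p_j\in\N$ and $h_j\in\tau_{r,p_j}$ with
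\[
  \Big\|\sum_{i<j}a_ig_i-h_j\Big\|_X\leq\frac{ca_j}{4}.
\]
Theorem~\ref{thm:narrow} then provides $g_j$ with $E(g_j,\tau_{r,n_j+p_j})_X\geq c$. Put $f=\sum_ja_jg_j$.

If $n_{j-1}<n\leq n_j$ and $G\in\tau_{r,n}$, then $G-h_j\in\tau_{r,n_j+p_j}$, and hence
\[
  \|f-G\|_X\geq\|a_jg_j-(G-h_j)\|_X-\frac{ca_j}{4}-\sum_{i>j}a_i
  \geq\frac{ca_j}{2}\geq\varepsilon_n .
\]
If $jm\leq n<(j+1)m$, then $\sum_{i\leq j}a_ig_i\in\tau_{r+1,n}$, and \eqref{eq:aj} gives $E(f,\tau_{r+1,n})_X\leq\delta_n$.
\end{proof}

\begin{remark}
For a typical function, in the sense of Baire category, every added layer helps. Keep the assumptions of Theorem~\ref{thm:main}, and let $\omega:\N\to\N$ be arbitrary. For all $f$ in a dense $G_\delta$ subset of $X$ and for \emph{every} $r\geq1$, there are infinitely many $n$ with
\[
  E(f,\tau_{r,\omega(n)})_X>\omega(n)\,E(f,\tau_{r+1,n})_X .
\]
Indeed, for fixed $r$ and $N$, the set of $f$ satisfying this inequality for some $n\geq N$ is open. To see that it is dense, take $h\in\tau_{r,p}$ with $p\geq N$ and put $n=p+m$. Choose $g$ from Theorem~\ref{thm:narrow} for the width $\omega(n)+p$. For $f=h+\eta g$ with any $\eta>0$, the left-hand side is at least $c\eta$, and the right-hand side is zero by Lemma~\ref{lem:upper}$(a)$.
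\end{remark}

\begin{remark}\label{rem:limits}
\emph{(i)} The exponential tail cannot be dropped from the hypotheses. A continuous piecewise affine function on $\R^d$ with $p$ pieces is computed by a ReLU network with $\lceil\log_2(d+1)\rceil$ hidden layers and width polynomial in $p$; see \cite{HBDS}. For ReLU networks with fixed $d$ and $r\geq\lceil\log_2(d+1)\rceil$, removing one of $r+1$ hidden layers therefore costs only a polynomial increase in width. Our proof does not decide whether Theorem~\ref{thm:main} holds for $\sigma=\arctan$.

\medskip
\emph{(ii)} The condition $d\geq2$ is also needed. Let $\sigma$ be the logistic sigmoid. By o-minimality, each $g\in\tau_{r+1,n}^{\sigma,1}$ has at most $N=N(r,n)$ intervals of monotonicity. Its variation on $[0,1]$ is thus at most $2N\|g\|_{C[0,1]}$. A sum of $O(N/\eta)$ steep sigmoids approximates $g$ within $\eta\|g\|_{C[0,1]}$, so Theorems~\ref{thm:narrow} and~\ref{thm:main} fail in $C[0,1]$.
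\end{remark}

\end{document}
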